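# Block Frank-Wolfe on Arbitrary Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block Frank-Wolfe converges linearly over the $\ell_1$ ball, with updates as sparse as the solution. We show that a block step exists for every polytope in the unit cube, and indeed for every compact convex subset of it, given only a linear minimization oracle. If the solution has $s$ fractional coordinates and the condition number is $\kappa$, then $O(\kappa\log\frac1\epsilon)$ updates suffice. Each combines at most $2s+1$ vertices and costs $\tilde O(s)$ oracle calls. The rate involves no dimension, diameter, pyramidal width or complementarity gap. We prove that $\Omega(s\kappa)$ calls are necessary. We also prove that a solution made of few vertices is not enough for any deterministic method.

## 1 Introduction

Our subject is the problem
$$\min_{x\in C}P(x),\qquad\text{for instance}\quad P(x)=\sum_i f_i(a_i^\top x)+g(x),$$
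where $C\subset\mathbb R^d$ is known only through a linear minimization oracle (LMO). The oracle returns extreme points of $C$, which we call atoms. When the solution $x^*$ is simple, one would like a method that (1) converges linearly at a rate independent of the shape of $C$, (2) uses few atoms per update, so that $Ax$ is cheap to maintain, and (3) finds each update with few oracle calls.

The block Frank-Wolfe (FW) step [1, 22] gives such rates and updates on the $\ell_1$ and trace norm balls. Lei, Zhuo, Caramanis, Dhillon and Dimakis [22, Appendix B.9] try to carry it over to polytopes. They measure simplicity by the number of atoms, arrive at an NP-hard subproblem, and leave the extension unresolved.

That attempt changes both the feasible set and the meaning of sparsity. On the $\ell_1$ ball, "few atoms" and "few coordinates" are essentially the same condition, but on other polytopes they differ. We therefore ask:

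*Is sparsity in the coordinates, by itself, enough for a block step on an arbitrary polytope?*

The answer is yes, provided the zero coordinates are bounds of the feasible set. We take $C\subseteq[0,1]^d$ and let $s$ bound the number of coordinates of $x^*$ outside $\{0,1\}$. This covers all 0/1 polytopes. After scaling, it also covers $s$-sparse solutions over any compact convex subset of the nonnegative orthant. Our results are as follows.

- **A block step for every such set.** It uses $2s+1$ atoms and matches the iteration count known for the $\ell_1$ ball. The guarantee extends to approximately sparse solutions (Theorem 4.3).
- **A linear rate in oracle calls.** For $s$-sparse solutions, a second algorithm needs $O(\sqrt\kappa\log\frac1\epsilon)$ gradients and $O(s\kappa\log^2(2s\kappa)\log\frac1\epsilon)$ oracle calls (Theorem 4.5).
- **A matrix version**, for low-rank solutions over subsets of the semidefinite cone (Theorem 4.6).
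- **Lower bounds.** The factor $s\kappa$ is necessary. Deterministic methods can need $\Omega(d/\log^2d)$ calls even when $x^*$ is the midpoint of an edge of a 0/1 polytope (Section 5).

The main idea is to hash the small coordinates into $s$ buckets. On nonnegative vectors, hashing can only increase the Euclidean norm, and on a sparse vector it increases the norm only slightly. The proximal subproblem can thus be replaced by one in $2s$ dimensions.

## 2 Related Work

Plain FW needs $O(LD^2/\epsilon)$ iterations on a set of diameter $D$ [18]. Linear rates for polytopes come from local linear oracles [13] and from away or pairwise steps [19]. They depend on geometric quantities such as the pyramidal width, which can be exponentially small [23]. Cutting-plane methods avoid these quantities but use $\tilde O(d)$ oracle calls [21, 24].

The closest work is on decomposition-invariant methods. Garber and Meshi [14] obtain $O(\kappa\|x^*\|_0D^2\log\frac1\epsilon)$ iterations for polytopes $\{x\ge0:Mx=b\}$ with 0/1 vertices. Bashiri and Zhang [2] extend the approach, and Garber [10] recently obtained rates governed by the dimension of the optimal face. These methods use an inequality description of the polytope. We need none, and we remove the factor $D^2$ from the bound of [14]. Another line of work obtains sparsity-dependent rates under strict complementarity [6, 8, 15], which we do not assume.

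Methods that are given a block step, also called a weak proximal oracle, are studied in [1, 9, 12, 22]. The standard implementations use the symmetry of $C$ to reduce the step to sorting or a partial SVD. For the spectrahedron itself, [11] obtains a linear rate without strict complementarity.

We borrow several ideas. One-sided hashing is the Count-Min sketch [5], and the role of nonnegativity is familiar from sparse recovery [7]. Bounding $z_j^2$ by $z_j$ on the cube underlies the nearest extreme point oracle [15]. Thresholding the current iterate appears in [9], and caching atoms in [4]. Our accelerated outer loop is conditional gradient sliding [20].

## 3 Setup

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $z_F$ for the restriction of $z$ to an index set $F$, and $h(x)=P(x)-P(x^*)$. Throughout, $1\le s\le d$.

**Assumption 3.1.**
- $C\subseteq[0,1]^d$ is compact and convex, and $\mathrm{LMO}(c)$ returns an atom minimizing $\langle c,\cdot\rangle$ over $C$.
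- $P$ is convex, and its gradient is $L$-Lipschitz on $C$.
- $h(x)\ge\frac\mu2\|x-x^*\|^2$ on $C$, for some $0<\mu\le L$. We set $\kappa=L/\mu$.

The last condition follows from $\mu$-strong convexity. Let $t_j=\min\{x_j^*,1-x_j^*\}$, and let $\sigma_s$ be the sum of all but the $s$ largest $t_j$. Thus $\sigma_s=0$ exactly when $x^*$ has at most $s$ fractional coordinates.

To *reflect at $x$* is to replace $z_j$ by $1-z_j$ in every coordinate with $x_j>\frac12$. This change of variables preserves Assumption 3.1 and $\sigma_s$, and afterwards $x\in[0,\frac12]^d$.

### 3.2 A Theoretical Vignette

Suppose $x^*$ is $s$-sparse, with support inside a set $S$ of size $s$. Let $F$ index the $s$ largest entries of the current iterate $x$, and define
$$Q_0(z)=\|z_F\|^2+\Big(\sum_{j\notin F}z_j\Big)^2-2\langle z,x\rangle+\|x\|^2 .$$
For $z\ge0$ we have $Q_0(z)\ge\|z-x\|^2$.

Match each $j\in S\setminus F$ with its own $j'\in F\setminus S$. Since $x_j\le x_{j'}$ and $x^*_{j'}=0$, we get $x_j^*\le|x_j^*-x_j|+|x_{j'}^*-x_{j'}|$. By Cauchy–Schwarz, $Q_0(x^*)\le(1+2s)\|x^*-x\|^2$.

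Let $\tilde x$ minimize $\langle\nabla P(x),z\rangle+\frac{L\eta}2Q_0(z)$ over $C$. The argument of [1, 22] now gives
$$
\begin{aligned}
h(x+\eta(\tilde x-x))&\le h(x)+\eta\langle\nabla P(x),\tilde x-x\rangle+\tfrac{L\eta^2}2Q_0(\tilde x)\\
&\le h(x)+\eta\langle\nabla P(x),x^*-x\rangle+\tfrac{L\eta^2}2Q_0(x^*)\\
&\le\big(1-\eta+(1+2s)\kappa\eta^2\big)h(x).
\end{aligned}\tag{1}
$$
So $O(s\kappa\log\frac1\epsilon)$ deterministic iterations suffice, whatever the shape of $C$. The nonlinear part of $Q_0$ involves only $s+1$ linear forms, which makes the subproblem low-dimensional. Next we remove the factor $s$ from the iteration count and allow coordinates equal to one.

## 4 Methodology

### 4.1 A Hashed Proximal Model

Reflect at $x$, and let $F$ index its $s$ largest entries. Draw a uniformly random map $\chi:[d]\to[s]$. Partition $[d]$ into $m=2s$ buckets: the singletons of $F$ and the sets $\chi^{-1}(b)\setminus F$. Let $H\in\{0,1\}^{m\times d}$ map a vector to its bucket sums.

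We use the Huber function
$$\phi(y)=\max_{|\lambda|\le2}\Big(\lambda y-\frac{\lambda^2}4\Big)=\begin{cases}y^2,&|y|\le1,\\2|y|-1,&|y|>1,\end{cases}$$
and replace the squared distance to $x$ by
$$Q(z)=\sum_{b=1}^m\phi\big((Hz)_b\big)-2\langle z,x\rangle+\|x\|^2 .$$
The linear growth of $\phi$ limits the cost of coordinates where $x$ and $x^*$ are near opposite bounds.

**Lemma 4.1.** For every $\chi$ and every $z\in[0,1]^d$, we have $Q(z)\ge\|z-x\|^2$. Moreover,
$$\mathbb E\,Q(x^*)\le13\|x^*-x\|^2+18\sigma_s^2/s .$$

**Lemma 4.2.** Let $C$ be any compact convex set with an LMO. Let $H$ be a linear map to $\mathbb R^m$ with $\|Hz\|_1\le M$ on $C$. Then $\langle c,z\rangle+\sum_b\phi((Hz)_b)$ can be minimized over $C$ to additive error $\delta$ with $O\big(m\log(2m(1+(M+m)/\delta))\big)$ oracle calls. The output is a convex combination of at most $m+1$ atoms.

### 4.2 Hashed Block Frank-Wolfe

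> **Algorithm 1.** Input: an atom $x^{(0)}$, block size $s$, step size $\eta$, accuracy $\delta$.
>
> For $t=0,\dots,T-1$:
> 1. Build $Q$ at $x^{(t)}$ with a fresh map $\chi$.
> 2. Use Lemma 4.2 to find a $\delta$-minimizer $\tilde x$ of $\langle\nabla P(x^{(t)}),z\rangle+\frac{L\eta}2Q(z)$ over $C$.
> 3. Set $x^{(t+1)}=(1-\eta)x^{(t)}+\eta\tilde x$.

Besides one gradient and the oracle calls, an iteration spends $O(d)$ operations per call. It also runs a cutting-plane method and solves one convex quadratic program, both in $\tilde O(s)$ variables.

The product $Ax^{(t)}$ can be maintained from the images of $2s+1$ atoms. This is the primal partial update sought in [22]. We do not use the dual updates of that paper.

### 4.3 Theoretical Analysis

**Theorem 4.3.** Under Assumption 3.1, fix any $s$ and any $0<\epsilon\le h(x^{(0)})$. Set $\eta=\min\{\frac1{26\kappa},\frac{s\epsilon}{72L\sigma_s^2}\}$ and $\delta=\epsilon/8$. Then Algorithm 1 reaches $\mathbb E\,h(x^{(T)})\le\epsilon$ after
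$$T=O\Big(\Big(\kappa+\frac{L\sigma_s^2}{s\epsilon}\Big)\log\frac{2h(x^{(0)})}\epsilon\Big)$$
iterations. Each update has at most $2s+1$ atoms and takes $O(s\log(d(2+\mu/\epsilon)))$ oracle calls.

For 0/1 polytopes, the block size can be read off the optimal face.

**Corollary 4.4.** Let $C$ be a 0/1 polytope. Suppose $x^*$ lies in a face of dimension $k\ge1$ whose edges have Hamming length at most $\ell$. Then $O(\kappa\log\frac{2h(x^{(0)})}\epsilon)$ updates with at most $2k\ell+1$ atoms each suffice. For every matroid base polytope, $4k+1$ atoms per update suffice.

### 4.4 Extension to a Linear Rate in Oracle Calls

Algorithm 1 solves each subproblem from scratch, which puts a second factor $\log\frac1\epsilon$ in the oracle count. Algorithm 2, specified in Appendices A.4 and A.5, removes this factor by keeping every atom it has seen. A volume argument shows that the cost of high precision is then paid only once over the whole run. The algorithm also accelerates the outer loop.

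**Theorem 4.5.** Under Assumption 3.1, suppose $x^*$ is $s$-sparse, $h(x^{(0)})\le\Delta$ and $0<\epsilon<\Delta$. Let $0<p\le\frac12$ and $\omega=\lceil\log_2(s/p)\rceil$. With probability at least $1-p$, Algorithm 2 reaches error $\epsilon$ using $O(\sqrt\kappa\log\frac{2\Delta}\epsilon)$ gradients and
$$O\Big(s\kappa\,\omega\log(2s\kappa\omega)\log\frac{2\Delta}\epsilon+s\log\Big(2+\frac{s\mu}\epsilon\Big)\Big)$$
oracle calls.

The case of $s$ fractional coordinates reduces to this one after an initial stage independent of $\epsilon$. One full FW step gives $h\le Ld/2$. Theorem 4.3 with target $p\mu/8$ then gives $\|x-x^*\|<\frac12$ with probability at least $1-p$, using $O(s\kappa\log^2(d\kappa/p))$ calls. After reflecting at this $x$, the solution is $s$-sparse.

Theorem 4.5 bounds oracle complexity only. Algorithm 2 uses centroids in $2s$ dimensions. These can be approximated by random walks [3], but we do not analyze that cost.

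| Method | Feasible set | Oracle calls |
|---|---|---|
| FW [18] | convex | $LD^2/\epsilon$ |
| Away-step FW [19] | polytope of pyramidal width $w$ | $\kappa(D/w)^2\log\frac1\epsilon$ |
| Decomposition-invariant FW [14] | $\{x\ge0:Mx=b\}$, 0/1 vertices | $s\kappa D^2\log\frac1\epsilon$ |
| Cutting planes [21, 24] | convex | $\tilde O(d)$ |
| Algorithm 1 | convex, in the cube | $s\kappa\log\frac d\epsilon\log\frac1\epsilon$ |
| Algorithm 2 | convex, in the cube | $s\kappa\log^2(2s\kappa)\log\frac1\epsilon$ |

*Table 1: Orders of growth for an $s$-sparse solution and constant failure probability.*

### 4.5 Extension to the Semidefinite Cone

Now replace the cube in Assumption 3.1 by $\{Z:0\preceq Z\preceq I\}$. Let the columns of $U$ be the top $s$ eigenvectors of the iterate $X$, and let $\Pi=I-UU^\top$. We run Algorithm 1 with the deterministic model
$$Q(Z)=\|U^\top ZU\|^2+2\langle\Pi,Z\rangle-2\langle Z,X\rangle+\|X\|^2 .$$

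**Theorem 4.6.** Suppose $X^*$ has rank at most $s$ and its nonzero eigenvalues are at least $\zeta\in(0,1]$. With $\eta=\frac\zeta{18\kappa}$ and $\delta=\epsilon/4$, error $\epsilon\le h(X^{(0)})$ is reached in $O(\frac\kappa\zeta\log\frac{2h(X^{(0)})}\epsilon)$ iterations. Each update has at most $\frac{s(s+1)}2+1$ atoms and takes $O(s^2\log(s(2+\mu/\epsilon)))$ oracle calls.

We do not claim that this matrix bound is optimal.

## 5 Lower Bounds

Call a method *atom-based* if it evaluates $P$ and $\nabla P$ only at convex combinations of atoms already returned, and outputs such a combination. Its LMO queries and its computation are unrestricted. Both of our algorithms are atom-based.

The first bound concerns the notion of sparsity in [22, Appendix B.9]. It shows that the obstacle there persists with unlimited computation.

**Theorem 5.1.** There is a constant $c_0>0$ such that the following holds for all large $d$. Let $P(x)=\|x-\frac12\mathbf 1\|^2$, so that $\kappa=1$. For every deterministic atom-based method making at most $c_0d/\log^2d$ oracle calls, there is a 0/1 polytope on which $x^*$ is the midpoint of an edge and the output has error at least $1$.

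So the edge length in Corollary 4.4 cannot be dropped for deterministic methods. Translating this polytope makes $x^*=0$. Hence coordinate sparsity without any sign restriction on $C$ is not enough for them either.

**Theorem 5.2.** For integers $s\ge1$ and $k\ge2$, there is a distribution of quadratics on the simplex in $\mathbb R^{sk}$ with $s$-sparse minimizers, $\kappa\le4k$ and $h\le1$, for which the following holds. Every randomized atom-based method making at most $sk/8$ oracle calls has expected error at least $\frac1{8sk}$.

Thus, when $\sigma_s=0$, the oracle counts of Theorems 4.3 and 4.5 are optimal among atom-based methods up to logarithmic factors.

## 6 Conclusion

A block FW step needs no symmetry or explicit description of the feasible set. It is enough that most coordinates of the solution sit at known bounds. The dimension-free oracle complexity of atom-based methods is then $\tilde\Theta(s\kappa)$. It remains open whether a simple rule, in the style of away steps, can replace our cutting-plane subroutine.

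## Appendix A: Proofs

### A.1 The Hashed Model (Lemma 4.1)

If the entries of $z\in[0,1]^d$ in a bucket sum to $y$, their squares sum to at most $\min\{y,y^2\}\le\phi(y)$. This proves the first claim.

For the second, put $e=x^*-x$ and $r=\|e\|$. Let $S$ index the $s$ largest $t_j$. For $j\notin F$ define $q_j=(x_j^*-4e_j^2)_+$.

We always have $q_j\le3t_j$. This is clear if $x_j^*\le\frac12$. Otherwise $e_j\ge x_j^*-\frac12>0$, and $x_j^*-4(x_j^*-\frac12)^2=3t_j-4t_j^2$.

Match each $j\in S\setminus F$ with its own $j'\in F\setminus S$. After reflection, $x_{j'}$ equals its own distance to $\{0,1\}$, so $x_{j'}\le|e_{j'}|+t_{j'}$. Hence
$$q_j\le x^*_j\le|e_j|+x_{j'}\le|e_j|+|e_{j'}|+t_{j'} .$$
Using this bound on $S\setminus F$ and $q_j\le3t_j$ elsewhere gives $\|q\|_1\le\sqrt{2s}\,r+3\sigma_s$.

On $[0,\infty)$, the function $\phi$ is increasing, 2-Lipschitz and at most $y^2$. Also $x_j^*\le q_j+4e_j^2$, and two indices outside $F$ share a bucket with probability $1/s$. Therefore
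$$\mathbb E\sum_b\phi((Hx^*)_b)\le\|x_F^*\|^2+\|q\|^2+\frac{\|q\|_1^2}s+8r^2\le\|x^*\|^2+12r^2+\frac{18\sigma_s^2}s .$$
Adding $-2\langle x^*,x\rangle+\|x\|^2$ finishes the proof. ∎

### A.2 Solving the Subproblem (Lemma 4.2)

We use Vaidya's theorem [24] in the following form. Suppose a concave function on a cube in $\mathbb R^m$ varies by at most $M'$. A deterministic method queries its value and a supergradient at $O(m\log(2m(1+M'/\delta)))$ points, one of which is a $\delta$-maximizer. It uses $\mathrm{poly}(m)$ arithmetic operations per query.

Let $\Psi$ be the objective of the lemma. For compact $V\subseteq C$ and $\lambda\in[-2,2]^m$, put
$$D_V(\lambda)=\min_{v\in V}\langle c+H^\top\lambda,v\rangle-\tfrac14\|\lambda\|^2 .$$
This function varies by at most $4M+m$. By the minimax theorem, $\max D_V=\min_{\operatorname{conv}V}\Psi$. One oracle call returns an atom $v$, the value $D_C(\lambda)$, and the supergradient $Hv-\lambda/2$.

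Run Vaidya's method on $D_C$. Let $\lambda_i$ be its queries and $V$ the returned atoms. The same transcript is a valid run on $D_V$, so
$$\min_{\operatorname{conv}V}\Psi=\max D_V\le\max_iD_V(\lambda_i)+\delta=\max_iD_C(\lambda_i)+\delta\le\min_C\Psi+\delta .$$

Minimize $\Psi$ over $\operatorname{conv}V$, which is a quadratic program, and call the result $z$. Then minimize the linear cost over all convex weights on $V$ that have the same image $Hz$. This linear program has $m+1$ equality constraints, so a basic optimal solution has at most $m+1$ nonzero weights. ∎

### A.3 Convergence of Algorithm 1

*Proof of Theorem 4.3.* Repeat (1) with $Q$ in place of $Q_0$ and apply Lemma 4.1. Conditionally on $x^{(t)}$,
$$\mathbb E\,h(x^{(t+1)})\le(1-\eta+13\kappa\eta^2)h(x^{(t)})+9L\eta^2\sigma_s^2/s+\eta\delta .$$
The first coefficient is at most $1-\eta/2$. Unrolling gives
$$\mathbb E\,h(x^{(T)})\le e^{-\eta T/2}h(x^{(0)})+18L\eta\sigma_s^2/s+2\delta\le e^{-\eta T/2}h(x^{(0)})+\epsilon/2 .$$
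For the oracle count, divide the subproblem by $L\eta/2$. Apply Lemma 4.2 with $m=2s$ and $M=d$, and use $L\eta\le\mu$. ∎

*Proof of Corollary 4.4.* The direction space of the face is spanned by $k$ edge vectors, which together touch at most $k\ell$ coordinates. Every other coordinate is constant on the face, and hence equals 0 or 1. So $\sigma_s=0$ for $s=\min\{k\ell,d\}$. Adjacent vertices of a matroid base polytope differ in exactly two coordinates [16]. ∎

### A.4 A Local Oracle with Memory

In this subsection and the next, divide $P$ by $L$, so that $L=1$. Let $S$ be a set of size $s$ containing the support of $x^*$, and let $g^*=\nabla P(x^*)$. Optimality gives
$$\langle g^*,z-x^*\rangle\ge0\qquad(z\in C).\tag{2}$$

Algorithm 2 draws $\chi$ once and makes no reflections. The probability that more than $\omega$ elements of $S$ share a value of $\chi$ is at most $s/(\omega+1)!\le s2^{-\omega}\le p$. From now on we assume this does not happen.

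The algorithm runs in phases. A phase starts from $x\in C$ and $\rho>0$ with $h(x)\le\mu\rho^2/2$. Build $F$ and $H$ from $x$ and $\chi$. Let $\hat x$ be $x$ with its entries outside $F$ set to zero, and define
$$R=2\sqrt\omega\,\rho,\qquad\nu(z)=\|H(z-\hat x)\|,\qquad\theta(z)=34R\,(\nu(z)-R)_+ .$$
Nonnegativity gives $\|z-\hat x\|\le\nu(z)$ on $C$. Since $\hat x$ is a best $s$-sparse approximation of $x$, we have $\|x-\hat x\|\le\|x-x^*\|\le\rho$. Consequently,
$$\nu(x^*)\le\sqrt\omega\,\|x^*-\hat x\|\le R,\qquad\theta(x^*)=0,\qquad\|x^*_{S\setminus F}\|_1\le\sqrt s\,R.\tag{3}$$

Call a vector $g$ *admissible* if $\|g-g^*\|\le11R$. For such $g$, (2) and $\langle g^*,x-x^*\rangle\le h(x)\le R^2$ give
$$-11R^2\le\langle g,x-x^*\rangle\le12R^2,\qquad\langle g,z-x^*\rangle\ge-11R(\nu(z)+R)\quad(z\in C).\tag{4}$$

Let $\Gamma(z)=\langle g,z-x\rangle+\theta(z)$. By (3) and (4),
$$-34R^2\le\min_C\Gamma\le11R^2.$$
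Suppose $z$ is a $\delta$-minimizer of $\Gamma$ with $\delta\le R^2$. Comparing it with $x^*$ gives $34R(\nu(z)-R)\le11R(\nu(z)+R)+R^2$. Hence
$$\|z-\hat x\|\le\nu(z)\le2R.\tag{5}$$

Let $V$ hold $x^{(0)}$ and all atoms returned so far, over all phases. On the ball $B=\{\lambda\in\mathbb R^m:\|\lambda\|\le34R\}$, we now use the dual function
$$D_V(\lambda)=\min_{v\in V}\big[\langle g,v-x\rangle+\langle\lambda,H(v-\hat x)\rangle\big]-R\|\lambda\| .$$
By the minimax theorem, $\max_BD_V=\min_{\operatorname{conv}V}\Gamma$.

> **Local$(g)$.** Set $\beta=-34R^2$. While $\max_BD_V>\beta+\delta$:
> 1. Let $\lambda$ be the centroid of $\Lambda=\{\lambda'\in B:D_V(\lambda')\ge\beta\}$.
> 2. Add $\mathrm{LMO}(g+H^\top\lambda)$ to $V$, and then set $\beta\leftarrow\max\{\beta,D_V(\lambda)\}$.
>
> Return a minimizer of $\Gamma$ over $\operatorname{conv}V$.

After step 2 we have $D_V(\lambda)=D_C(\lambda)$. So $\beta\le\min_C\Gamma$ throughout, and the output is a $\delta$-minimizer of $\Gamma$ over $C$.

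To count oracle calls we use a potential that does not depend on $g$, $x$ or $H$. Let $\Omega(V,R)$ be the set of $\xi\in[-1,1]^S$ such that
$$\langle g^*,v-x^*\rangle+R\langle\xi,(v-x^*)_S\rangle+R\|v_{S^c}\|_1+R^2\ge0\qquad\text{for all }v\in V.\tag{6}$$
This set shrinks as $V$ grows. By (2), it has a *dilation property*: if $K\ge1$, $\|\xi\|_\infty\le K$, and (6) holds with its last two terms multiplied by $K$, then $\xi\in K\Omega$. We also have
$$\big[0,\min\{1,R/s\}\big]^S\subseteq\Omega(V,R),\qquad\Omega(V,R/2)\subseteq2\,\Omega(V,R).\tag{7}$$

**Lemma A.1.** Let $g$ be admissible and $\delta\le R^2$. If Local$(g)$ enlarges $V$ to $V'$, its number of oracle calls is at most
$$O\Big(s\log\frac{2sR^2}\delta\Big)+3\ln\frac{\operatorname{vol}\Omega(V,R)}{\operatorname{vol}\Omega(V',R)} .$$

*Proof.* Let $J=S\cap F$, and identify each $j\in J$ with its singleton bucket. Let $\pi(V)$ be the volume of the projection of $\Omega(V,R)$ onto the coordinates $J$, with $\pi=1$ if $J$ is empty. We compare both $\operatorname{vol}\Omega$ and $\operatorname{vol}\Lambda$ with $\pi$.

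*Comparing $\Omega$ with its projection.* By (3), adding a vector of $[0,1]^{S\setminus F}$ to $\xi$ lowers the left side of (6) by at most $\sqrt sR^2$. The dilation property gives $\Omega+[0,1]^{S\setminus F}\subseteq2\sqrt s\,\Omega$. Thus
$$(2\sqrt s)^{-s}\pi\le\operatorname{vol}\Omega\le2^s\pi.\tag{8}$$

*Upper bound on $\Lambda$.* Write $e=g-g^*$ and $w=e+H^\top\lambda$. For $\lambda\in B$, (3) and (4) give
$$\Big|D_V(\lambda)-\min_{v\in V}\langle g^*+w,v-x^*\rangle\Big|=\big|\langle g,x^*-x\rangle+\langle\lambda,H(x^*-\hat x)\rangle-R\|\lambda\|\big|\le80R^2.\tag{9}$$
If $\lambda\in\Lambda$, the minimum in (9) is at least $-114R^2$, and $\|w\|_\infty\le45R$. By the dilation property, $w_S\in114R\,\Omega$.

So $\lambda_J=w_J-e_J$ lies in a translate of the projection of $114R\,\Omega$. Each other coordinate of $\lambda$ lies in an interval of length $68R$. Hence
$$\operatorname{vol}\Lambda\le(114R)^m\pi(V).\tag{10}$$

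*Lower bound on $\Lambda$.* Take $\xi\in\Omega$. Set $\lambda_j=-e_j+R\xi_j/m$ for $j\in J$. For every other bucket $b$, choose any
$$\lambda_b\in\max_{j\in b}|e_j|+[R/m,\,2R/m],$$
where an empty maximum is zero. These vectors form a set $\Lambda_0\subseteq B$ of volume $(R/m)^m\pi(V)$.

For $\lambda\in\Lambda_0$ we have $w_J=R\xi_J/m$, and $R/m\le w_j\le24R$ for $j\notin J$. In particular, $0\le w_j-R\xi_j/m\le25R$ on $S\setminus F$. Using $v\ge0$ together with (2), (3) and (6), every $v\in V$ satisfies
$$
\begin{aligned}
\langle g^*+w,v-x^*\rangle&\ge\langle g^*,v-x^*\rangle+\frac Rm\big(\langle\xi,(v-x^*)_S\rangle+\|v_{S^c}\|_1\big)-25R\|x^*_{S\setminus F}\|_1\\
&\ge-26\sqrt sR^2 .
\end{aligned}
$$
By (9), $D_V\ge-106\sqrt sR^2$ on $\Lambda_0$.

Whenever a query is made, some $\lambda^\circ\in B$ has $D_V(\lambda^\circ)>\beta+\delta$. Also $\beta+\delta\le12R^2$. With $\alpha=\delta/(118\sqrt sR^2)$, concavity gives $(1-\alpha)\lambda^\circ+\alpha\Lambda_0\subseteq\Lambda$. Hence
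$$\operatorname{vol}\Lambda\ge(\alpha R/m)^m\pi(V).\tag{11}$$

*Counting queries.* Suppose the loop continues after a query at $\lambda$. Then the updated function satisfies $D_V(\lambda)\le\beta<\max_BD_V$, so the next $\Lambda$ lies in a halfspace whose boundary passes through $\lambda$. By Grünbaum's theorem [17], a halfspace through the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume.

Apply (10) at the first query and (11) at the last. Then use (8), the monotonicity of $\Omega$ in $V$, and $-1/\ln(1-1/\mathrm e)<3$. ∎

### A.5 Convergence of Algorithm 2 (Theorem 4.5)

> **Algorithm 2.** Set $x=x^{(0)}$, $\rho=\sqrt{2\Delta/\mu}$ and $N=\lceil7\sqrt\kappa\rceil$. Repeat the following phase $\lceil\log_4(\Delta/\epsilon)\rceil$ times.
>
> Set up Local at $(x,\rho)$ with $\delta=\rho^2/N^2$, and let $x_0=u_0=x$. For $k=1,\dots,N$:
> 1. Let $\tau=\frac2{k+1}$, $\epsilon_k=\frac{\rho^2}{kN}$, $K_k=\frac{32R^2}k$ and $y_k=(1-\tau)x_{k-1}+\tau u_{k-1}$.
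> 2. Let $\psi(u)=\langle\nabla P(y_k),u\rangle+\frac1k\|u-u_{k-1}\|^2$, and set $u=\mathrm{Local}(\nabla\psi(u_{k-1}))$.
> 3. Compute $v=\mathrm{Local}(\nabla\psi(u))$ and $G=\langle\nabla\psi(u),u-v\rangle+\theta(u)-\theta(v)$. If $G>\epsilon_k$, set $u\leftarrow u+\min\{1,G/K_k\}(v-u)$ and repeat this step.
> 4. Set $u_k=u$ and $x_k=(1-\tau)x_{k-1}+\tau u_k$.
>
> End the phase with $x\leftarrow x_N$ and $\rho\leftarrow\rho/2$.

**Admissibility.** By induction and (5), all the points $x_k,y_k,u,v$ of a phase lie within $2R$ of $\hat x$. They are therefore within $3R$ of $x^*$ and within $4R$ of one another. Each argument of Local is thus within $3R+2\cdot4R=11R$ of $g^*$.

**Inner progress.** Let $a=(\psi+\theta)(u)-\min_C(\psi+\theta)+\epsilon_k$. After step 2, $a\le K_k/2+\delta+\epsilon_k\le K_k$.

By convexity, $G\ge a-\epsilon_k-\delta\ge a-2\epsilon_k$. So $G>\epsilon_k$ implies $G\ge a/3$. The update then lowers $a$ by at least
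$$\max_{\alpha\in[0,1]}\big(\alpha G-\alpha^2K_k/2\big)\ge\frac{a^2}{18K_k}.$$
Thus $1/a$ grows by at least $1/(18K_k)$. Since $a\ge\epsilon_k$, there are at most $18K_k/\epsilon_k=O(\omega N)$ updates. A phase therefore calls Local $O(\omega\kappa)$ times.

**Outer progress.** Recall that $\theta\ge0=\theta(x^*)$. The stopping rule therefore gives $\langle\nabla\psi(u_k),u_k-x^*\rangle\le2\epsilon_k$. With $r_k=\|u_k-x^*\|$, this reads
$$\langle\nabla P(y_k),u_k-x^*\rangle\le2\epsilon_k+\tfrac1k\big(r_{k-1}^2-r_k^2-\|u_k-u_{k-1}\|^2\big).$$
Smoothness and convexity give
$$h(x_k)\le(1-\tau)h(x_{k-1})+\tau\langle\nabla P(y_k),u_k-x^*\rangle+\tfrac{\tau^2}2\|u_k-u_{k-1}\|^2 .$$
Combine the two inequalities using $\tau/2\le1/k$, multiply by $k(k+1)/2$, and sum over $k$. The result is $\frac{N(N+1)}2h(x_N)\le3\rho^2$. Hence $h(x_N)\le\mu\rho^2/8$, which is the starting condition of the next phase.

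**Overall count.** Each phase uses $N$ gradients. Sum Lemma A.1 over all calls to Local, noting that $R^2/\delta=O(\omega\kappa)$.

The volume terms telescope within a phase. By (7), $\ln\operatorname{vol}\Omega$ rises by at most $s\ln2$ between phases. It starts at no more than $s\ln2$. Since $R\ge\sqrt{\epsilon/\mu}$ in every phase, (7) also shows that it stays above $-O(s\log(2+s\mu/\epsilon))$. This gives the stated bound. ∎

### A.6 The Semidefinite Case (Theorem 4.6)

Since $Z^2\preceq Z$,
$$\|Z\|^2\le\|U^\top ZU\|^2+2\|\Pi Z\|^2\le\|U^\top ZU\|^2+2\langle\Pi,Z\rangle .$$
So $Q(Z)\ge\|Z-X\|^2$.

Let $r=\|X-X^*\|$. By the Eckart–Young theorem, $\|\Pi X\|\le r$, and hence $\|\Pi X^*\|\le2r$. Because $X^*\preceq(X^*)^2/\zeta$,
$$Q(X^*)\le r^2+2\langle\Pi,X^*\rangle\le r^2+\tfrac2\zeta\|\Pi X^*\|^2\le9r^2/\zeta .$$
As in (1), one step takes the error from $h$ to at most $(1-\eta+9\kappa\eta^2/\zeta)h+\eta\delta=(1-\eta/2)h+\eta\delta$.

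In the standard orthonormal basis of symmetric matrices, $U^\top ZU$ has $m=s(s+1)/2$ coordinates. All of them lie in $[-1,1]$, where $\phi(y)=y^2$. So Lemma 4.2 applies with $M=m$. ∎

### A.7 Few Atoms Are Not Enough (Theorem 5.1)

Work in the coordinates $v=2x-\mathbf 1$, where $P=\frac14\|v\|^2$. Suppose the method makes $T$ calls, and put $n=T+1$.

**The adversary.** Start with $\Sigma_1=\{\pm1\}^d$. Given the $t$-th query $c_t$, let $U_t$ consist of the $\lceil2^d/(8n)\rceil$ points of $\Sigma_t$ with the smallest values of $\langle c_t,\cdot\rangle$. Choose $v_t\in U_t$ as described below, and answer with the best of $v_1,\dots,v_t$. Then set $\Sigma_{t+1}=\Sigma_t\setminus(U_t\cup-U_t)$.

At least half of the cube survives. At the end, choose $v_n$ from $U_n=\Sigma_n$ and let
$$C=\operatorname{conv}\{v_1,\dots,v_T,v_n,-v_n\}.$$
Every vertex added after time $t$ lies in $\Sigma_t\setminus U_t$, so all the answers are valid for $C$.

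**Choosing $v_t$.** For a uniform sign vector $v$ and a unit vector $u$, subgaussianity gives $\mathbb E\exp(\langle u,v\rangle^2/4)\le\sqrt2$. By Jensen's and Markov's inequalities, every $M\succeq0$ then satisfies
$$\Pr[v^\top Mv>\gamma\operatorname{tr}M]\le\sqrt2e^{-\gamma/4}<\frac1{16n},\qquad\text{where }\gamma=4\ln(32n).$$

Let $r_t\in\mathbb R^n$ list the inner products of $v_t$ with the Gram–Schmidt basis of $v_1,\dots,v_{t-1}$, padded with zeros. Let $W_t=\exp\big(\frac1{\gamma n}\sum_{i<t}r_ir_i^\top\big)$. Since $U_t$ has density at least $1/(8n)$, we can choose $v_t\in U_t$ with
$$\|r_t\|^2\le\gamma n\qquad\text{and}\qquad r_t^\top W_tr_t\le\gamma\operatorname{tr}W_t .$$

The Golden–Thompson inequality, with $e^y\le1+2y$ on $[0,1]$, gives $\operatorname{tr}W_{t+1}\le(1+2/n)\operatorname{tr}W_t$. So the matrix $[r_1\cdots r_n]$ has squared operator norm at most $\gamma n(2+\ln n)$. This is at most $d/16$ if $c_0$ is small enough.

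In the Gram–Schmidt basis, $[v_1\cdots v_n]$ equals this matrix plus a diagonal matrix with entries at least $\sqrt{15d/16}$. Its smallest singular value is therefore at least $\sqrt d/2$.

**Conclusion.** By linear independence, some linear functional equals 1 on $v_1,\dots,v_T$ and 0 on $v_n$. Thus $[-v_n,v_n]$ is an edge of $C$, and its midpoint $0$ is the minimizer. Every convex combination of $v_1,\dots,v_T$ has squared norm at least $d/(4n)$, so its error is at least $d/(16n)\ge1$. ∎

### A.8 Necessity of $s\kappa$ (Theorem 5.2)

Split the coordinates into $s$ groups of size $k$. Let $S$ contain one independent uniformly random index from each group, and define
$$P(x)=\frac12\sum_{j\notin S}x_j^2+\frac1{2k}\sum_{\text{groups }b}\Big(\sum_{j\in b}x_j-\frac1s\Big)^2 .$$
The minimizer is $\mathbf 1_S/s$, and $0\le P\le1$ on the simplex.

On a group with hidden index $j$, the Hessian is $I-e_je_j^\top+\mathbf 1\mathbf 1^\top/k$, where $e_j$ is the coordinate vector. Its eigenvalues belong to $\{1,\,1\pm\sqrt{1-1/k}\}$. So we may take $L=2$ and $\mu=1/(2k)$.

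Let the oracle break ties independently of $S$. Values and gradients in the hull of the returned vertices reveal only which of those vertices belong to $S$.

While fewer than $k/2$ vertices of a group have been seen, a new vertex of that group belongs to $S$ with conditional probability at most $2/k$. In $T$ calls, at most $2T/k$ groups get beyond this stage. The expected number of indices of $S$ that are found is therefore at most $4T/k\le s/2$.

Each index of $S$ that is not found contributes $1/s^2$ to $\|x-x^*\|^2$. The expected error is thus at least $\frac\mu2\cdot\frac s2\cdot\frac1{s^2}=\frac1{8sk}$. ∎
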